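# A Short Convergence Proof for a Non-Monotone Trust Region Method with Wolfe-Type Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhou and Wu proposed a non-monotone trust region method that performs a Wolfe-type line search along each rejected trial step. Their main theorem states that $\liminf\|\nabla f(x_k)\|=0$ when the initial level set, the model matrices and the radii are bounded and the gradient is Lipschitz continuous. We give a short, self-contained proof. If the gradients stayed away from zero, the Wolfe curvature condition would keep the radii away from zero, and an induction would force the function values to $-\infty$. The same argument shows that, for a continuously differentiable objective, boundedness of the level set and of the model matrices is sufficient.

**Keywords:** Unconstrained Optimization, Non-Monotone Trust Region Method, Wolfe Line Search, Global Convergence

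## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Our notation is as follows:

- $\|\cdot\|$ denotes the Euclidean norm and the matrix norm that it induces.
- $g(x)=\nabla f(x)$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.
- $B_k$ is the symmetric model matrix and $\Delta_k>0$ is the radius at iteration $k$.

A trust region method obtains its trial step $d_k$ from the sub-problem

$$\min\ q_k(d)=f_k+g_k^{T}d+\tfrac12d^{T}B_kd,\qquad \|d\|\le\Delta_k. \tag{2}$$

Nocedal and Yuan [1] avoided solving (2) again after a rejection by searching along the rejected step. Gertz [2] combined a monotone trust region method with a Wolfe line search and tied the radius to the resulting step. Non-monotone acceptance tests were developed by Grippo et al. [3] for line searches and by Deng et al. [4] for trust regions, and Zhang and Hager [5] studied non-monotone Wolfe conditions. Li, Zhou and Wu [6] brought these techniques together in one algorithm and gave a global convergence theorem for it [6, Theorem 6].

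The argument in [6] passes through five lemmas. It uses the fact that the function values and the non-monotone reference values have a common limit, derives two estimates for the radius, and ends with a contradiction about the series $\sum_k(1+\max_{1\le i\le k}\|B_i\|)^{-1}$. For the common limit and for the lower bound on the radius, the reader is sent to other papers.

More recent analyses treat related methods. Grapiglia and Sachs [7] simplified the theory of non-monotone Armijo searches with gradient-related directions, although their Corollary 3.2 on max-type rules still invokes the common limit. Rieussec and Bastin [8] organized trust region convergence theory around conditions on the radius, including a lower bound, for monotone methods that keep the iterate after a rejection.

Here we prove the theorem of [6] from one short lemma and an induction. The main observation is that the radius can decrease only after a line search, and then not below the length of the step just taken. Hence the classical lower bound on a Wolfe step ([9]; see also the proof of [10, Theorem 3.2]) already bounds the radius from below. The same classical estimate appears in [6, Lemma 1], where it bounds the step-length parameter; we apply it to the distance travelled. We then need no estimate of the model error, no common limit and no series.

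Our closing induction is a form of the known principle that a max-type rule secures one decrease per memory window. For this principle see Dai [11], the proof of [6, Lemma 5], and the merit function of Ding, Tran and Vicente [12, Lemma 3.4].

## 2. Non-Monotone Term and Line Search Conditions

Fix an integer $M\ge0$. The memory lengths are integers with $m(0)=0$ and $0\le m(k)\le\min\{M,m(k-1)+1\}$, so that $m(k)\le\min\{k,M\}$. The method uses the reference value of Ahookhosh and Amini [13],

$$R_k=\eta_k\max_{0\le j\le m(k)}f_{k-j}+(1-\eta_k)f_k. \tag{3}$$

We allow any weights $\eta_k\in[0,1]$, which includes all the choices in [6]. All that we need from (3) is

$$f_k\le R_k\le\max\{f_j:\ \max\{0,k-M\}\le j\le k\}. \tag{4}$$

A trial step is judged by the ratio

$$\rho_k=\frac{R_k-f(x_k+d_k)}{\mathrm{pred}_k},\qquad \mathrm{pred}_k=q_k(0)-q_k(d_k). \tag{5}$$

If the step is rejected, the method looks for $\alpha_k>0$ such that

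$$f(x_k+\alpha_kd_k)\le R_k+\beta\alpha_kg_k^{T}d_k, \tag{6}$$

$$g(x_k+\alpha_kd_k)^{T}d_k\ge\gamma\,g_k^{T}d_k. \tag{7}$$

Section 3 states the assumptions and the algorithm, Section 4 contains the proof, and Section 5 concludes.

## 3. The Algorithm

The convergence theorem of [6] has four hypotheses:

**(H1)** The level set $L_0=\{x\in\mathbb R^n: f(x)\le f_0\}$ is bounded.

**(H2)** For some $b>0$, we have $\|B_k\|\le b$ for every $k$.

**(H3)** For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**(H4)** For some $\bar\Delta>0$, we have $\Delta_k\le\bar\Delta$ for every $k$.

Under (H1), the set $L_0$ is compact and $f$ is bounded below. In [6], $f$ is also taken to be twice continuously differentiable, which we do not need.

**Algorithm 0** (Li, Zhou and Wu [6])

**Step 1** Choose $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, a radius $\Delta_0>0$, a tolerance $\varepsilon\ge0$, an integer $M\ge0$, and constants $0<\mu<1$, $0<\beta<\gamma<1$, $0<c_1<1<c_2$ and $\tau>0$. Put $k=0$.

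**Step 2** Stop if $\|g_k\|\le\varepsilon$.

**Step 3** Find $d_k$ with $\|d_k\|\le\Delta_k$ and

$$\mathrm{pred}_k\ge\tau\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}, \tag{8}$$

$$-g_k^{T}d_k\ge\tau\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}, \tag{9}$$

where the quotient is read as $+\infty$ if $B_k=0$.

**Step 4** If $\rho_k<\mu$, find $\alpha_k>0$ satisfying (6) and (7), put $x_{k+1}=x_k+\alpha_kd_k$, and choose

$$\|s_k\|\le\Delta_{k+1}\le\max\{\|s_k\|,\,c_1\Delta_k\}.$$

**Step 5** If $\rho_k\ge\mu$, put $x_{k+1}=x_k+d_k$. Keep $\Delta_{k+1}=\Delta_k$ when $\|d_k\|<\Delta_k$, and choose $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$ when $\|d_k\|=\Delta_k$.

**Step 6** Choose a symmetric $B_{k+1}$, for example by a quasi-Newton update. Increase $k$ by one and return to Step 2.

**Remark.** We have widened the statement in [6] in two places. First, we permit $\varepsilon=0$. Second, Step 4 of [6] prescribes $\Delta_{k+1}\in[\|s_k\|,c_1\Delta_k]$. Our rule is identical when this interval is non-empty, and it remains defined otherwise. Every run of the original algorithm is therefore a run of the one above.

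The line search can always be carried out under (H1). For a continuously differentiable function bounded below, a step satisfying the ordinary Wolfe conditions with $0<\beta<\gamma<1$ exists along every descent direction [10, Lemma 3.1]. Such a step satisfies (6) and (7) because $R_k\ge f_k$. The proofs below do not use this existence result.

## 4. Convergence Analysis

Write $I=\{k:\rho_k\ge\mu\}$ for the iterations that accept the trial step and $J=\{k:\rho_k<\mu\}$ for those that perform a line search.

**Lemma 1** Let (H2)–(H4) hold. Suppose that Algorithm 0 generates an infinite sequence with $\|g_k\|\ge\omega>0$ for all $k$. Then there is $\sigma>0$ such that

$$f_{k+1}\le R_k-\sigma\qquad\text{for all }k. \tag{10}$$

**Proof.** Put

$$\kappa=\tau\omega\min\left\{1,\frac{\omega}{b\bar\Delta}\right\},\qquad \delta=\min\left\{\Delta_0,\frac{(1-\gamma)\kappa}{L}\right\}.$$

By (H2) and (H4), the common right-hand side of (8) and (9) is at least $\kappa\Delta_k$. Thus $d_k\ne0$ and

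$$\mathrm{pred}_k\ge\kappa\Delta_k,\qquad -g_k^{T}d_k\ge\kappa\|d_k\|. \tag{11}$$

For $k\in J$, the Cauchy–Schwarz inequality, (7) and (11) give

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^{T}d_k}{\|d_k\|}\ge(1-\gamma)\frac{-g_k^{T}d_k}{\|d_k\|}\ge(1-\gamma)\kappa. \tag{12}$$

Step 4 and (H3) now yield $\Delta_{k+1}\ge\|s_k\|\ge\delta$ for $k\in J$. For $k\in I$, Step 5 gives $\Delta_{k+1}\ge\Delta_k$. Since $\Delta_0\ge\delta$, it follows that $\Delta_k\ge\delta$ for all $k$.

Finally, (5), (6) and (11) give

$$R_k-f_{k+1}\ge\begin{cases}\mu\,\mathrm{pred}_k\ge\mu\kappa\Delta_k\ge\mu\kappa\delta, & k\in I,\\[2pt] -\beta\alpha_kg_k^{T}d_k\ge\beta\kappa\|s_k\|\ge\beta\kappa\delta, & k\in J.\end{cases}$$

So (10) holds with $\sigma=\min\{\mu,\beta\}\kappa\delta$. ∎

**Theorem 2** ([6, Theorem 6]) Under (H1)–(H4), either Algorithm 0 stops at a point with $\|g_k\|\le\varepsilon$, or it generates an infinite sequence with

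$$\liminf_{k\to\infty}\|g_k\|=0. \tag{13}$$

In particular, it stops after finitely many iterations whenever $\varepsilon>0$.

**Proof.** Suppose that the sequence is infinite and (13) fails. No $g_k$ is zero, by Step 2, so $\omega=\inf_k\|g_k\|>0$ and Lemma 1 applies. We claim that

$$f_k\le f_0-\frac{k}{M+1}\,\sigma\qquad\text{for all }k. \tag{14}$$

This is clear for $k=0$. Suppose that it holds for the indices $0,\dots,k$. Every index $j$ in (4) satisfies $j\ge k-M$, so (10) gives

$$f_{k+1}\le R_k-\sigma\le f_0-\frac{k-M}{M+1}\,\sigma-\sigma=f_0-\frac{k+1}{M+1}\,\sigma.$$

This proves (14). Hence $f_k\to-\infty$, which is impossible under (H1). ∎

The theorem of [6] is now proved. The argument also shows that two of its hypotheses can be dropped.

**Corollary 3** For continuously differentiable $f$, the conclusion of Theorem 2 holds under (H1) and (H2) alone.

**Proof.** By (5), (6), (8) and (9), every iteration satisfies $f_{k+1}\le R_k$. Induction with (4) then places all iterates in the compact set $L_0$. Let $D$ be its diameter. Steps 4 and 5 both give $\Delta_{k+1}\le\max\{\Delta_k,c_2\|s_k\|\}$. Hence $\Delta_k\le\max\{\Delta_0,c_2D\}$ for all $k$, which is (H4).

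Hypothesis (H3) served only to pass from (12) to $\|s_k\|\ge\delta$. Since $g$ is uniformly continuous on $L_0$, we may instead choose $\delta\in(0,\Delta_0]$ such that $\|g(x)-g(y)\|<(1-\gamma)\kappa$ whenever $x,y\in L_0$ and $\|x-y\|<\delta$. Then (12) again forces $\|s_k\|\ge\delta$ for $k\in J$. The proofs of Lemma 1 and Theorem 2 are otherwise unchanged. ∎

## 5. Conclusion

We have derived the global convergence theorem of Li, Zhou and Wu directly from the rules of their algorithm. Under (H1)–(H4), gradients bounded away from zero would keep every line search step, and hence every radius, above a positive constant. Each new function value would then fall a fixed amount below its reference value, which cannot continue for a function that is bounded below. For continuously differentiable objectives, the same proof needs only a bounded level set and bounded model matrices.
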